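# Distributionally Robust Reweighting in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of maintaining the worst-case weights of a penalized spectral risk while the $n$ losses change one at a time. This is the inner step of the Prospect algorithm, where it costs $\Theta(n)$ per iteration. Suppose the spectrum (for the $\chi^2$ penalty) or its logarithm (for the KL penalty) has $r$ convex or concave pieces. We show that changing one loss and reading one exact weight take $r\cdot2^{O(\sqrt{\log n})}$ operations in the worst case. Prospect therefore runs, with unchanged iterates, in $O(d)+n^{o(1)}$ operations per iteration for the CVaR, every extremile and every exponential spectral risk. The same guarantee for all spectra would give an almost linear algorithm for $(\min,+)$-convolution. We also prove that the risk *value* can require $\Omega(\sqrt n)$ operations when $r=1$.

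## 1 Introduction

A spectral risk replaces the average of $n$ training losses by their average under the least favorable reweighting. It is specified by a *shift cost* $\nu>0$ and a *spectrum* $0\le\sigma_1\le\dots\le\sigma_n$ summing to one. With $\mathcal P(\sigma)$ the convex hull of the permutations of $\sigma$,

$$\mathcal R_\sigma(l)=\max_{q\in\mathcal P(\sigma)}\{q^\top l-\nu D(q)\}.\tag{1}$$

We treat the $\chi^2$ penalty $D(q)=n\|q\|_2^2-1$ and the KL penalty $D(q)=\sum_iq_i\ln(nq_i)$, and write $q(l)$ for the maximizer.

Prospect (Mehta et al., 2023) minimizes $\mathcal R_\sigma(\ell(w))+\frac\mu2\|w\|_2^2$ over $w\in\mathbb R^d$, and converges linearly for every $\nu>0$ on convex, smooth, Lipschitz losses. It initializes $l=\ell(w)$, $g_i=q_i(l)(\nabla\ell_i(w)+\mu w)$ and $\bar g=\sum_ig_i$. In the form analyzed in their Appendix D, an iteration draws independent uniform indices $i,j$ and performs, in order,

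$$\begin{aligned}&\hat g=q_i(l)\,(\nabla\ell_i(w)+\mu w),\qquad v=n(\hat g-g_i)+\bar g,\\&\bar g\leftarrow\bar g+\hat g-g_i,\quad g_i\leftarrow\hat g,\quad l_j\leftarrow\ell_j(w),\quad w\leftarrow w-\eta v.\end{aligned}\tag{2}$$

Apart from oracle calls, everything here costs $O(d)$ except the single number $q_i(l)$. Mehta et al. obtain it by re-sorting $l$ and running the Pool Adjacent Violators (PAV) algorithm in $\Theta(n)$ time. One pass over the data thus takes quadratic time.

Since an iteration changes one loss and reads one weight, we ask whether the adversary's problem has to be solved again at all. *How fast can one support* Update, *which overwrites one $l_j$, and* Query, *which returns one $q_i(l)$ exactly?*

**Contributions.** We bound this cost by the number of inflections of the spectrum, times $n^{o(1)}$ (Theorem 3). This gives subpolynomial time for all three families of spectra considered by Mehta et al., under both penalties and for every $\nu$. We then identify two limits. For unrestricted spectra, one-dimensional runs of Prospect compute $(\min,+)$-convolutions (Theorem 6). For a generic convex spectrum, the value of (1) is unconditionally harder to maintain than the weights (Theorem 7).

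**Related Work.** Computing $q(l)$ is a Euclidean or KL projection onto a permutahedron, which takes $O(n\log n)$ time by sorting and PAV (Best et al., 2000; Lim and Wright, 2016; Blondel et al., 2020). Moondra et al. (2021) reuse structure between nearby projections but still compute the whole vector. Among optimizers, LSVRG freezes the weights for an epoch, with a guarantee for large $\nu$ (Mehta et al., 2022). Drago offsets an $O(n)$ dual step by using minibatches (Mehta et al., 2024).

The closest results are the logarithmic-time sparse updates for the simplex and $\ell_1$ ball (Duchi et al., 2008) and for $\chi^2$ balls (Namkoong and Duchi, 2016). Those projections are described by $O(1)$ multipliers, whereas (1) can have $n$. We know of no earlier $o(n)$ bound for extremiles or exponential spectra.

Dynamic hull structures (Overmars and van Leeuwen, 1981; Brodal and Jacob, 2002) insert and delete points, while one of our updates deforms up to $n$ of them. We borrow the bridge tree of Overmars and van Leeuwen, which essentially settles the affine case below, and the parametric search of Megiddo (1979). Our node summaries are in the spirit of kinetic certificates (Basch et al., 1999) and compact Voronoi diagrams (McAllister et al., 1996).

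## 2 Maintaining the Weights with Nested Hulls

This section expresses the weights geometrically, explains why they are hard to update, and identifies the structure we use.

**The Weights as Slopes.** Put $x_i=l_i/(2n\nu)$ for $\chi^2$ and $x_i=e^{l_i/\nu}$ for KL. Sort these *entries* as $x_{(1)}\le\dots\le x_{(n)}$, breaking ties by index. Let $X_k$ and $\Sigma_k$ be the prefix sums of the sorted entries and of $\sigma$. For $0\le k\le n$ define

$$P_k=(k,\;X_k-\Sigma_k)\quad(\chi^2),\qquad P_k=(\Sigma_k,\;X_k)\quad(\text{KL}).$$

For KL, discard the points with $k\ge1$ and $\sigma_k=0$, so that abscissae increase strictly.

A *vertex* is a point strictly below every chord joining a point on its left to a point on its right. In particular, both end points are vertices. Consecutive vertices $u<v$ form an *edge* of the lower hull, which *covers* the ranks $u<k\le v$. Edges correspond to the pools of PAV. The next lemma is the geometric form of the known reduction to isotonic regression.

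**Lemma 1.** *If $c_k$ is the slope of the edge covering $k$, the entry of rank $k$ has weight $x_{(k)}-c_k$ for $\chi^2$ and $x_{(k)}/c_k$ for KL.*

**The Effect of Shifting Ranks.** When an entry moves, every entry that it passes is matched to a different $\sigma_k$. Consider a *run* $y_1,\dots,y_m$ of consecutive entries at *offset* $s$, meaning that it occupies ranks $s+1,\dots,s+m$. The chord between its $u$-th and $v$-th points has slope

$$c_s(u,v)=\bar y(u,v)-\bar\sigma_s(u,v)\quad(\chi^2),\qquad c_s(u,v)=\frac{\bar y(u,v)}{\bar\sigma_s(u,v)}\quad(\text{KL}),\tag{3}$$

where the bars average $y_i$ and $\sigma_{s+i}$ over $u<i\le v$.

A unit shift can change the entire hull. For example, take $\chi^2$, a strictly convex $\sigma$, and $y_i=\sigma_{i+1}$. At offset $0$ all points of the run are vertices, and at offset $1$ they are collinear. So even the list of pools can change by $\Theta(n)$ in one update.

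**Nestedness via Convexity.** Let $\theta_k=\sigma_k$ for $\chi^2$ and $\theta_k=\ln\sigma_k$ for KL. A *piece* is an interval of ranks on which $\theta$ is convex or concave. It is *affine* if $\theta$ is both. For KL, the ranks with $\sigma_k=0$ count as one affine piece without points. An offset is *admissible* for a run in a given piece if it keeps the run inside that piece.

**Lemma 2.** *Let $V(s)\subseteq\{1,\dots,m\}$ be the vertex set of a run, taken by itself, at offset $s$. If $s$ and $s+1$ are admissible, then $V(s+1)\subseteq V(s)$ in a convex piece and $V(s)\subseteq V(s+1)$ in a concave piece.*

**Compression via Witnesses.** Split a run into blocks, and call a block *live* at $s$ if it meets $V(s)$. By Lemma 2, a block is live on an interval of offsets, and a single one of its points is a vertex throughout that interval. We call this point its *witness*. One witness and one interval per block will narrow a search to three blocks, at every admissible offset. This information stays valid when the run shifts.

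## 3 The Data Structure

**Instantiating the Search.** For $\lambda\in\mathbb R$, the *best* point of a set is the leftmost minimizer of $H_\lambda=\text{ordinate}-\lambda\cdot\text{abscissa}$. We store each piece in a search tree with branching factor about $2^{\sqrt{\log_2n}}$. A node represents a run, and its children are the blocks.

> **Algorithm 1: Tangent(node, $s$, $\lambda$)**
> 1. If the node is a leaf, return its point.
> 2. List the witnesses of the children that are live at offset $s$.
> 3. Find the best witness $z$ and its neighbors $z^-,z^+$ in the list, where they exist.
> 4. Call Tangent on the children containing $z^-,z,z^+$, each at its own offset.
> 5. Return the best of the results.

Parametric search turns this routine into one that finds the edge covering a given rank. That answers queries, and it also recomputes witnesses along an updated path.

**Complexity Analysis.** We count arithmetic operations and comparisons. A KL update also evaluates one exponential. The proofs are in Appendix B.

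**Theorem 3.** *Let $\sigma$ be given with a partition into $r$ pieces. For either penalty and every $\nu>0$, there is an exact deterministic data structure of size $O(n)$ with the following worst-case costs. Here $p\le r$ is the number of pieces that meet the interval between the old and new ranks of the updated entry.*

| Pieces | Initialization | Query | Update |
|---|---|---|---|
| convex or concave | $n\,2^{O(\sqrt{\log n})}$ | $2^{O(\sqrt{\log n})}$ | $p\,2^{O(\sqrt{\log n})}$ |
| all affine | $O(n\log^2n)$ | $O(\log^2n)$ | $O(p\log^3n)$ |

**Corollary 4.** *For the CVaR, every $b$-extremile with $b\ge1$, and every exponential spectral risk measure (ESRM), iteration (2) takes $O(d)+2^{O(\sqrt{\log n})}$ operations besides its oracle calls. The bound is $O(d+\log^3n)$ for the CVaR with either penalty, the $2$-extremile with $\chi^2$, and the ESRM with KL.*

The iterates are unchanged, so all convergence guarantees for Prospect carry over. A pass costs $O(nd)+n^{1+o(1)}$ in place of $\Theta(nd+n^2)$.

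**Variants for Arbitrary Spectra.** Mehta et al. observe empirically that the sorted order soon stabilizes. This makes their sorting step cheap but leaves the cost of PAV linear. Part (a) below extends the saving to the whole step.

**Proposition 5.** *Let $\sigma$ be arbitrary.*

*(a) Exact queries take $O(\log^2n)$ operations, and an update from rank $k$ to rank $k'$ takes $O((1+|k-k'|)\log^3n)$.*

*(b) For $\chi^2$, the numbers $nq_i(l)$ can be maintained to additive error $\varepsilon$ with $O((1+n\sigma_n/\varepsilon)\log^3n)$ operations per update or query.*

## 4 Limits

**Dependence on the Spectrum.** The $(\min,+)$-convolution of two sequences $f,f'$ of length $N$ is $(\min_{i\le k}\{f_i+f'_{k-i}\})_{0\le k<N}$. The next result applies to any implementation of Prospect, whether or not it maintains a hull.

**Theorem 6.** *Fix $\alpha\ge0$ and the $\chi^2$ penalty, and let inputs be $B$-bit fractions with a common denominator. Suppose one of the following can be done for arbitrary spectra, to error $2^{-B}$, in time $n^{1+\alpha}B^{O(1)}$:*

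*(a) initializing a data structure and serving $n$ updates and $n$ queries;*

*(b) sampling and outputting the indices and iterates of $n$ steps of (2), for affine losses with $d=1$.*

*Then $(\min,+)$-convolution of integers bounded by $W$ can be computed, with probability at least $2/3$, in time $N^{1+\alpha}(\log NW)^{O(1)}$.*

Subpolynomial time for all spectra would thus make $(\min,+)$-convolution almost linear. Cygan et al. (2019) proposed the hypothesis that its exponent is $2$, which would make the linear dependence on $r$ optimal. We do not assume this hypothesis: the reduction transfers whatever the true exponent is.

**Values versus Weights.** The weights are the partial derivatives of $\mathcal R_\sigma$, so one might expect its value to be equally cheap. This fails unconditionally, in the model of Theorem 3.

**Theorem 7.** *For every $n\ge8$ there is a convex spectrum with the following property. Any deterministic structure that uses $+,-,\times,\div$ and comparisons to maintain $\mathcal R_\sigma(l)$ exactly under the $\chi^2$ penalty spends $\Omega(\sqrt n)$ steps on some update or evaluation, regardless of preprocessing.*

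## 5 Discussion

For the standard spectra, Prospect's adversary can respond exactly in subpolynomial time, even when an update changes linearly many weights and pools. Our results concern arithmetic cost and do not change oracle complexity. The constant in the exponent of Theorem 3 is large, and we have run no experiments, so only the polylogarithmic cases are plausible candidates for practice. It remains open whether convex spectra admit polylogarithmic updates, and whether other $f$-divergences admit similar bounds.

# Appendix

Appendix A proves the two structural lemmas. Appendix B analyzes the data structure. Appendices C and D prove the results of Section 4.

## A Properties of the Dual Problem

**Proof of Lemma 1.** Work in sorted coordinates and define $q$ by the stated formula. We use Rado's theorem: a vector with sum one lies in $\mathcal P(\sigma)$ if and only if, for every $k$, any $k$ of its coordinates sum to at least $\Sigma_k$.

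Let the edge $(u,v)$ cover $k$. Since $P_k$ lies on or above it,

$$\sum_{u<i\le k}q_i\ge\Sigma_k-\Sigma_u,$$

with equality at $k=v$. For KL this uses $c_k>0$, and it is trivial for discarded points. Hence $\sum_{i\le k}q_i\ge\Sigma_k$ for all $k$, with equality at vertices.

The vector $q$ is nondecreasing along each edge. At an interior vertex $v$, the prefix inequalities give $q_v\le\sigma_v\le\sigma_{v+1}\le q_{v+1}$. So $q$ is nondecreasing and lies in $\mathcal P(\sigma)$.

The gradient $\gamma$ of the concave objective at $q$ is $\gamma_k=2n\nu c_k$ for $\chi^2$ and $\gamma_k=\nu(\ln c_k-\ln n-1)$ for KL. It is nondecreasing, and $\gamma_{k+1}>\gamma_k$ only if $k$ is a vertex. For any $q'\in\mathcal P(\sigma)$, summation by parts gives

$$\gamma^\top(q'-q)=-\sum_{k<n}(\gamma_{k+1}-\gamma_k)\sum_{i\le k}(q'_i-q_i)\le0.$$

Thus $q$ is the maximizer. ∎

**Proof of Lemma 2.** We have $k\notin V(s)$ exactly when $c_s(u,k)\ge c_s(k,v)$ for some $u<k<v$. By (3), this inequality reads

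$$\bar y(k,v)-\bar y(u,k)\le\bar\sigma_s(k,v)-\bar\sigma_s(u,k)\quad(\chi^2),\qquad\frac{\bar y(k,v)}{\bar y(u,k)}\le\frac{\bar\sigma_s(k,v)}{\bar\sigma_s(u,k)}\quad(\text{KL}).$$

The left sides do not depend on $s$. Passing to $s+1$ adds to $\bar\sigma_s$ the average of the increments $\sigma_{s+i+1}-\sigma_{s+i}$ over its window. For positive $\sigma$, it also multiplies $\bar\sigma_s$ by a weighted average of the ratios $\sigma_{s+i+1}/\sigma_{s+i}$ over that window.

In a convex piece, the increments ($\chi^2$) or ratios (KL) are nondecreasing in $i$. The window $(k,v]$ lies to the right of $(u,k]$, so the right side does not decrease, and $k\notin V(s+1)$. In a concave piece the right side does not increase, which gives the other inclusion. ∎

## B Analysis of the Data Structure

We first reduce finding edges to finding best points. We then handle one piece, and finally combine the pieces.

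### B.1 Step 1: Find edges by parametric search.

For a sequence of points with increasing abscissae, let $k(\lambda)$ be the index of the best point. It is the first vertex whose outgoing edge has slope at least $\lambda$, or the last vertex if there is none. Hence, if an edge of slope $\lambda^\star$ covers rank $j$,

$$k(\lambda)\ge j\iff\lambda^\star<\lambda.\tag{4}$$

A *tangent routine* computes $k(\lambda)$ while accessing $\lambda$ only through tests "$c<\lambda$". A point beats an earlier one exactly when their chord has slope less than $\lambda$, so comparing two points is such a test.

**Lemma 8.** *Given a tangent routine of cost $Q$, the slope and right end point of the edge covering a given rank can be found in $O(Q^2)$ operations.*

*Proof.* Let $(u,v)$ be the edge covering $j$, and let $\lambda^\star$ be its unknown slope. Simulate the routine, answering "$c<\lambda$" by yes exactly when $c\le\lambda^\star$. By (4) this is equivalent to $k(c)<j$, so one ordinary call resolves each test.

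The simulation agrees with a true run at $\lambda^\star+\delta$ for all small $\delta>0$, so it returns $v$. Some tested number equals $\lambda^\star$. Otherwise the simulation would also agree with the run at $\lambda^\star$, which returns $u$. Hence $\lambda^\star$ is the largest tested number that received a yes. ∎

### B.2 Step 2: Maintain a convex or concave piece.

Let $M=2^{\lceil\sqrt{\log_2n}\rceil}$. Store the entries of the piece, in order, at the leaves of an $(M,2M)$-tree. Internal nodes have between $M$ and $2M$ children, except that the root may have as few as two. The height is $h\le1+\sqrt{\log_2n}$, and an insertion or deletion alters the subtrees of $O(1)$ nodes per level.

Each node stores its size and sum. For each child it also stores:

- the number and sum of the entries preceding that child in the node;
- the interval of admissible offsets of the node at which the child is live;
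- if this interval is nonempty, a witness, given by its position and prefix sum in the node.

These data depend on the node's subtree and on the piece, but **not on the node's current offset**. We pass points around as pairs (position, prefix sum). With the static table $(\Sigma_k)$, formula (3) then gives any required slope in $O(1)$ operations.

**Lemma 9.** *At every admissible offset, Algorithm 1 is a tangent routine of cost $O(3^hM)$.*

*Proof.* Let $k=k(\lambda)$ for the node. Along its vertices, $H_\lambda$ decreases strictly up to $k$ and is nondecreasing afterwards. All listed witnesses are vertices.

If $k\le z^-$, then $H_\lambda(z^-)\le H_\lambda(z)$. If $k\ge z^+$, then $H_\lambda(z^+)<H_\lambda(z)$. Both contradict the choice of $z$. So $z^-<k<z^+$, where a missing neighbor imposes no constraint.

Since $k$ is a vertex, its child is live, and is therefore one of those searched. That child's offset is admissible and its best point is $k$. Correctness follows by induction. The cost satisfies $Q_h\le3Q_{h-1}+O(M)$. ∎

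**Lemma 10.** *If the children of a node have valid data, the node's data can be computed in $O(9^hM^5\log n)$ operations.*

*Proof.* Sizes and sums take $O(M)$ operations. At any admissible offset, calling Algorithm 1 on every child and keeping the best result is a tangent routine for the node, of cost $O(3^hM^2)$.

The first child is always live, with the node's first point as witness. For another child, apply Lemma 8 at its first position. This returns the first vertex at or after that position, and the child is live exactly when it contains this vertex. The test costs $O(9^hM^4)$.

In a convex piece, Lemma 2 shows that the live offsets form an initial segment of the admissible ones. Binary search finds the largest, if there is one, with $O(\log n)$ tests. The vertex found there is a vertex at all smaller admissible offsets, so it is a witness. In a concave piece, use the smallest live offset instead. Summing over at most $2M$ children gives the bound. ∎

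After an insertion or deletion, rebuild the $O(h)$ altered nodes from the bottom up. All other nodes remain valid even if their offsets have changed. The total cost is $O(h9^hM^5\log n)=2^{O(\sqrt{\log n})}$.

### B.3 Step 3: Maintain an affine piece.

In an affine piece, changing the offset from $s_0$ to $s$ applies the same increasing map to every slope in (3):

$$c\mapsto c-(\sigma_{s+1}-\sigma_{s_0+1})\quad(\chi^2),\qquad c\mapsto c\,\sigma_{s_0+1}/\sigma_{s+1}\quad(\text{KL}).$$

The vertex set is therefore independent of the offset.

Store the entries at the leaves of a balanced binary tree. The *bridge* of a node is the edge of its hull that joins its two children. Each node stores its size, its sum, and the slope of its bridge at the smallest admissible offset.

By (4), one test against the current bridge slope selects the child containing the best point. This gives a tangent routine of cost $O(\log n)$. To rebuild a node, apply Lemma 8 to the routine that searches both children and compares the results. This costs $O(\log^2n)$, so an insertion or deletion costs $O(\log^3n)$.

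### B.4 Proof of Main Result

**Proof of Theorem 3.** Keep a global balanced search tree that provides ranks, entries of given rank, and prefix sums in $O(\log n)$ time. Store each piece that has points as in Step 2 or Step 3. Let $Q$ bound the cost of their tangent routines.

Build a fixed balanced binary *top tree* whose leaves are $\{P_0\}$ and these pieces. Each internal node stores its current bridge slope. Descending by (4) and then searching one piece is a tangent routine of cost $O(Q+\log n)$. Lemmas 8 and 1 now answer a query in $O((Q+\log n)^2)$ operations. As in Step 3, the same bound covers recomputing one bridge from valid children.

In an update, each of the $p$ affected pieces loses one entry and gains one, and the global tree identifies these entries. Delete before inserting, so that every run fits in its piece. Then recompute, from the bottom up, the bridges above the affected pieces and above $P_0$. The latter accounts for the KL piece without points.

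These are $O(p\log n)$ bridges. Every other top node has the same entries at the same ranks. Its points have only been translated, so its bridge slope remains valid.

Substituting $Q=2^{O(\sqrt{\log n})}$ or $Q=O(\log n)$ gives the query and update bounds. There are $O(n)$ nodes, each holding $O(1)$ numbers per child. Building them from the bottom up gives the initialization bounds. ∎

**Proof of Corollary 4.** Iteration (2) makes one query and one update, so it suffices to count pieces.

- The CVaR spectrum consists of zeros, at most one intermediate value, and a constant. It has at most three affine pieces under either penalty.
- The ESRM spectrum $\sigma_k\propto e^{\gamma k/n}$ is convex, and its logarithm is affine.
- The extremile spectrum is $\sigma_k=bn^{-b}\int_0^1(k-1+t)^{b-1}dt$. It is concave for $b\le2$ and convex for $b\ge2$. The integrand is log-concave in $(k,t)$, and marginals of log-concave functions are log-concave (Prékopa's theorem). So $\ln\sigma$ is concave. ∎

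**Proof of Proposition 5.** For (a), single ranks are affine pieces.

For (b), round each $\sigma_k$ down to a multiple of $\varepsilon/n$. This leaves at most $1+n\sigma_n/\varepsilon$ constant pieces, and the hull computations do not require $\sum_k\sigma_k=1$. Every chord slope changes by at most $\varepsilon/n$. The same then holds for $c_k=\max_{u<k}\min_{v\ge k}\operatorname{slope}(P_u,P_v)$, and hence for $x_{(k)}-c_k$. ∎

## C Reduction from (min,+)-Convolution

We prove Theorem 6. After reversing one sequence and padding the other with a large number, it suffices to compute

$$C_s=\min_{0\le u<N}\{\varphi_u+\psi_{s+u}\},\qquad0\le s<N,$$

for integer sequences $\varphi,\psi$ of lengths $N$ and $2N-1$. Simultaneous binary search reduces this to $O(\log 2W)$ rounds. Each round supplies integer thresholds $\zeta_s$ and asks, for every $s$, whether $C_s<\zeta_s$. Let the positive integer $U=O(W)$ bound all $|\varphi_u|$, $|\psi_v|$ and $|\zeta_s|$.

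### C.1 Step 1: Encode one round in a spectrum.

Set $n=6N$, $m=2N-1$ and $\nu=1$. Define $a_0,\dots,a_m$ and $b_0,\dots,b_n$ by

$$a_0=0,\quad a_k=2U\ \ (0<k<N),\quad a_{N+u}=\varphi_u,\qquad b_s=\zeta_s\ \ (s<N),\quad b_{N+v}=\psi_v,$$

with all remaining $b_k=0$. Put $K=10U$, $Z=10^4Kn^2$, and

$$\sigma_k=\frac{Z+Kk-(b_k-b_{k-1})}{\Lambda},\qquad y_k=\frac{Z+Kk+(a_k-a_{k-1})}{\Lambda},$$

where $\Lambda\ge nZ$ normalizes $\sigma$. Second differences of $a$ and $b$ are at most $8U<K$ in absolute value, so both sequences increase. Both lie in $[Z/\Lambda,\,Z/\Lambda+\Delta]$, where $\Delta=2Kn/\Lambda\le1/(5000n^2)$.

Let the first $m$ entries of the table be $y_1,\dots,y_m$, and call the other $4N+1$ entries *spares*. A spare is *low* if it is below $Z/\Lambda-\Delta$, and *high* if it is above $Z/\Lambda+2\Delta$.

**Lemma 11.** *Suppose $s<N$ spares are low and the rest are high. For each $1\le k\le N$, the number $\Lambda(y_k-q_k(l))+Ks$ is at most $-1/m$ if $C_s<\zeta_s$, and is nonnegative otherwise.*

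*Proof.* The slope between consecutive points is $x_{(i)}-\sigma_i$. It is below $-\Delta$ at low spares, in $[-\Delta,\Delta]$ on the run $y$, and above $\Delta$ at high spares. So $P_s$ and $P_{s+m}$ are vertices, and the hull between them depends only on $P_s,\dots,P_{s+m}$. Moreover,

$$\Lambda\sum_{i\le k}(y_i-\sigma_{s+i})+Ksk=a_k+b_{s+k}-b_s=:e_k.$$

By Lemma 1, the number in the statement is the slope covering $k$ in the lower hull of $(i,e_i)_{0\le i\le m}$.

We have $e_0=0$, $e_i\ge0$ for $i<N$, and $\min_{i\ge N}e_i=C_s-\zeta_s$. If this minimum is nonnegative, all hull slopes are nonnegative. Otherwise the leftmost minimizer of $e$ is at least $N$. Every edge before it has negative integer rise and width at most $m$. ∎

This settles case (a). Start with all spares high, lower them one at a time, and query $q_1$ at each offset. Precision $B=O(\log nW)$ separates the two cases of the lemma.

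### C.2 Step 2: Let Prospect perform the shifts.

For case (b), take $\mu=1$, $w^{(0)}=1$, $\eta=1/(100n)$, and

$$\ell_k(w)=2ny_k\ \ (k\le m),\qquad\ell_k(w)=2n(Z/\Lambda+3\Delta)+w-1\ \ (k>m).$$

All spares start high. We claim that

$$1-3t\eta\le w^{(t)}\le1-t\eta/2\qquad(0\le t\le n).\tag{5}$$

Every weight lies in $[\sigma_1,\sigma_n]$, so $|nq_i-1|\le n\Delta\le0.01$. Suppose all iterates so far lie in $[0.97,1]$. Then $n\hat g$ and $ng_i$ both lie in $[0.96,1.01]$ if $i\le m$, and both lie in $[1.95,2.02]$ otherwise. Also $\bar g\in[0.96,2.02]$. Hence $v\in[1/2,3]$, and (5) follows by induction.

Since $\eta/(4n)>4\Delta$, (5) shows that a spare refreshed at any step $t\ge1$ is low. The offset at step $t$ is therefore the number of distinct spares among $j_1,\dots,j_{t-1}$, which can be read from the indices.

Fix $s<N$ and let $T_s$ be the first step with offset $s$. From step $1$ until then, the offset increases with probability at least $1/2$ per step. So $\mathbb ET_s\le2N$, and Markov's inequality gives $\Pr(T_s<n)\ge2/3$. The indices $i_t$ are independent of the $j_t$. With probability at least $\frac23\cdot\frac16=\frac19$, the run thus uses a weight $q_k$ with $k\le N$ at offset $s$.

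### C.3 Step 3: Read the weights from the iterates.

The iterates give $v^{(t)}=(w^{(t)}-w^{(t+1)})/\eta$. By (2),

$$\bar g^{(0)}=v^{(0)},\qquad\bar g^{(t+1)}=\Big(1-\frac1n\Big)\bar g^{(t)}+\frac{v^{(t)}}n,\qquad\hat g^{(t)}=g^{(t)}_{i_t}+\frac{v^{(t)}-\bar g^{(t)}}n.$$

One sort and one call to PAV give the initial table $g^{(0)}$. We can then recover every $\hat g^{(t)}$ in $O(n)$ operations in total. When $i_t\le N$, the weight used is $\hat g^{(t)}/w^{(t)}$.

An error $\epsilon$ in the iterates causes error at most $2\epsilon/\eta$ in each $v^{(t)}$, and hence in each $\bar g^{(t)}$, which is an average of them. Each $\hat g^{(t)}$ accumulates at most $n$ increments, so its error is at most $4\epsilon/\eta$. Rounding during recovery is likewise amplified only polynomially in $n$. Thus $B=O(\log nW)$ bits suffice to apply Lemma 11.

Each run decides a given $s$ with probability at least $1/9$, and never decides it incorrectly. With $O(\log NW)$ independent runs per round, a union bound shows that all offsets in all rounds are decided with probability at least $2/3$. This proves Theorem 6. ∎

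## D Maintaining the Risk Value

We prove Theorem 7 by embedding a generic matrix-vector product and applying the classical transcendence-degree argument (see Winograd, 1970). Frandsen et al. (2001) prove a related $\Omega(\sqrt n)$ bound for dynamic convolution.

The positive, strictly increasing, strictly convex spectra form a nonempty open subset of the hyperplane $\sum_k\sigma_k=1$. Choose one for which $\sigma_1,\dots,\sigma_{n-1}$ are algebraically independent over $\mathbb Q$.

If consecutive sorted entries differ by more than $1$, the slopes $x_{(k)}-\sigma_k$ increase strictly. Lemma 1 then gives

$$\mathcal R_\sigma(l)=\sum_k\sigma_kl_{(k)}-\nu D(\sigma).$$

Start from $x_k=3k$, and let $m=\lfloor\sqrt{n/2}\rfloor\ge2$. After preprocessing, add a small number $z_u$ to $l_{um}$ for $u=1,\dots,m$, and read the risk. Then, $m-1$ times, move the largest entry to $3$ below the smallest and read the risk again. Since $m^2+m\le n$, no perturbed entry is moved. These fewer than $3m$ requests return

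$$R_s(z)=R_s(0)+\sum_{u=1}^m\sigma_{um+s}\,z_u,\qquad0\le s<m.$$

The $m^2$ indices $um+s$ are distinct and less than $n$.

Choose $z$ algebraically independent over the countable field generated by $\nu$, $\sigma$, and all numbers in the program and its memory after preprocessing. Suppose the execution on $z$ performs $T$ arithmetic operations. They form a straight-line program in $z$ with at most $2T$ constant operands. Let $F$ be the field generated over $\mathbb Q$ by those constants.

Each output is a rational function in $F(z)$, and by the choice of $z$ it equals $R_s$ identically. Evaluating at $m+1$ affinely independent rational points where it is defined shows that the coefficients of $R_s$ lie in $F$. Hence $F$ contains $m^2$ algebraically independent numbers, so $2T\ge m^2$. Some request therefore takes at least $m/6=\Omega(\sqrt n)$ steps. ∎
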